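# Autonomous Exploration Without RESET: Dimension Four Is Critical in Reversible Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for autonomous exploration of an infinite Markov Decision Process rely on a RESET action. We ask how often this action is needed when the environment is deterministic and reversible, but the learner is not told which action undoes a step. We consider environments that have a dimension $d$, defined by two-sided bounds on the spread of the random policy. A random walker gets lost above dimension two. We show that the threshold for a learner is four. For $d<4$, our algorithm explores the set $\mathcal S_L$ of states within distance $L$ and returns home without any RESET. For fixed environment constants and fixed confidence, it takes $\tilde O(L|\mathcal S_L|)$ steps. For $d>4$, $\tilde O(L^{d-4})$ resets suffice in expectation, and $\Omega(L^{d-4})$ are necessary in the worst case, even with unlimited time.

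**Keywords:** autonomous exploration, reset-free learning, reinforcement learning, intersections of random walks

## 1. Introduction

Lim and Auer (2012) proposed to judge an autonomous agent by the time it needs to learn to navigate near its starting state in a possibly infinite environment. To keep the agent from getting lost, they gave it a RESET action, and suggested in a footnote that this action might instead be learned. Later work improved their exploration bound but kept RESET (Tarbouriech et al., 2020; Cai et al., 2022; Chen et al., 2023). Yet an agent that has to be carried home is only partly autonomous. Its need for help is as basic a measure of performance as its number of steps.

We determine this need, up to logarithmic factors, for deterministic reversible environments of a given dimension. A way home always exists in such an environment, but it has to be found, and each wrong guess may lead further into unknown territory. Random actions find it in dimensions one and two, but not reliably in dimension three (Pólya, 1921).

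A learner can do better because it can repeat any path that it has walked before. It therefore only needs to meet one of its own earlier paths. We show that this makes RESET unnecessary below dimension four, and in particular on the three-dimensional grid. We also show that no method achieves this for all environments of any dimension above four.

## 2. Problem Definition

We consider a reward-free Markov Decision Process (MDP) with a countably infinite state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, and a starting state $s_0$ from which all states can be reached. The learner observes only the identity of its current state, as if states were numbered in order of discovery. It has no coordinates, and the effects of an action in different states may be unrelated.

**Assumption 1** *The MDP is* deterministic*: action $a$ leads from $s$ to a state $f(s,a)$. It is* reversible*: for all $s,s'$, as many actions lead from $s$ to $s'$ as from $s'$ to $s$.*

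The MDP is thus an undirected $A$-regular multigraph. Loops are allowed, and can represent the walls of a maze. We write $\operatorname{dist}$ for the graph distance, $|s|=\operatorname{dist}(s_0,s)$, and $\mathcal S_L=\{s:|s|\le L\}$. In a deterministic MDP this is also the incrementally reachable set $\mathcal S_L^{\rightarrow}$ of Lim and Auer (2012).

The *random walk* stays put with probability $1/2$ and otherwise executes a uniformly random action. Its $t$-step transition probabilities $p_t(x,y)$ are symmetric.

**Definition 1 (Dimension)** *The MDP has* dimension *$d\ge1$, with constant $\kappa$, if*

$$p_t(x,y)\le\kappa\, t^{-d/2}\qquad\text{for all }t\ge1\text{ and }x,y\in\mathcal S,\tag{U}$$

$$p_t(x,y)\ge\kappa^{-1}t^{-d/2}\qquad\text{for all }t\ge4\text{ and }x,y\in\mathcal S_{\sqrt t}.\tag{L}$$

The grid $\mathbb Z^d$ has dimension $d$, however the actions are assigned to directions at each site. So does every regular graph that is quasi-isometric to $\mathbb Z^d$ (Coulhon and Saloff-Coste, 1995; Delmotte, 1999). In general $d$ need not be an integer, and $|\mathcal S_L|$ is of order $L^d$ (Lemma 9).

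**Definition 2 (Exploration)** *A learner* explores *$\mathcal S_L$ if it executes every action in every state of $\mathcal S_L$ and then stops at $s_0$.*

Such a learner knows a shortest path from $s_0$ to each state of $\mathcal S_L$, and a shortest path back. It has solved the navigation problem exactly, and it has learned a RESET for $\mathcal S_L$.

We treat RESET as an external move to $s_0$ that is not part of $\mathcal A$. With it, breadth-first search explores $\mathcal S_L$ in $O(LA|\mathcal S_L|)$ steps and $A|\mathcal S_L|$ resets. Throughout, $L$ is a positive integer, and $c,C$ denote positive constants that depend only on $d,\kappa,A$ and may change between occurrences.

### 2.1. Negative Results

Without Assumption 1, a RESET cannot be learned even in slowly growing environments with a fast way home. Our first example drops reversibility, and our second drops determinism.

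**Proposition 3** *For any learner without* RESET *there is a deterministic MDP with two actions in which*

- *$|\mathcal S_L|=O(L\log 2L)$, and $s_0$ can be reached from any $s$ in $O(\log(2+|s|))$ steps,*
- *the learner returns to $s_0$ with probability less than $1/2$.*

**Proposition 4** *For any learner without* RESET *there is a stochastic MDP on $\mathbb Z^3$ with two actions in which*

- *the uniformly random policy is the simple random walk, and some policy reaches $s_0=0$ from any $x$ in $O(1+\|x\|^2)$ expected steps,*
- *the learner returns to $s_0$ with probability less than $1/2$.*

Under Assumption 1, high dimension remains an obstacle.

**Theorem 5** *For every $d>4$ there are constants $\kappa$ and $C$ with the following property. For any learner, any $L$ and any $K\ge0$, there is an MDP with $600$ actions that satisfies Assumption 1 and has dimension $d$ with constant $\kappa$, in which*

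$$\Pr\big(\text{the learner visits all of }\mathcal S_L\text{ using at most }K\text{ resets}\big)\le\frac{C(K+1)}{L^{d-4}} .$$

*The number of steps is unrestricted.*

The proofs are in Appendix A. For Theorem 5 we use layers of size about $n^{d-1}$, joined by random matchings. Until the learner has used order $L^{d-4}$ resets, the region beyond layer $L$ looks to it mostly like a tree. In a tree of high degree, it cannot reliably undo its steps.

### 2.2. Positive Results

Our main result is that no help is needed below dimension four.

**Theorem 6** *Suppose that the MDP satisfies Assumption 1 and has dimension $d<4$. With parameters depending only on $d,\kappa,A$, algorithm* NetExplore

- *never uses* RESET,
- *explores $\mathcal S_L$ with probability one,*
- *and, for every $\delta\in(0,1)$, with probability at least $1-\delta$ takes at most $C\delta^{-C}L\,|\mathcal S_L|\log^{18}(2L)$ steps.*

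At fixed confidence, this is the cost of breadth-first search with unlimited resets, up to logarithmic factors. Running the algorithm for $L=1,2,\ldots$ in turn gives a counterpart of Pólya's theorem for learners.

**Corollary 7** *Under the assumptions of Theorem 6, and in particular on $\mathbb Z^3$ with any assignment of actions to directions, a learner without* RESET *can almost surely visit every state and return to $s_0$ infinitely often.*

A variant of the algorithm matches Theorem 5.

**Theorem 8** *Suppose that the MDP satisfies Assumption 1 and has dimension $d\ge4$. Then $\mathcal S_L$ can be explored in at most $CL^{2d+2}$ steps, with at most $CL^{d-4}\log^{14}(2L)$ resets in expectation.*

## 3. Algorithm NetExplore

The algorithm is given in Figure 1, where $X[i,j]=\{X_i,\ldots,X_j\}$. It works in rounds with a growing radius $r$. In each round the learner first takes a long random walk, and then runs a breadth-first search around the endpoint $z$ of this walk. If $z$ is not too far from $s_0$, the search covers $\mathcal S_L$.

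---

**Input:** $L$, $d$, and three powers of two $\lambda\ge8$, $\Lambda\ge2$ and $r_0$.

1. Let $r$ be the least power of two with $r\ge\max\{L,r_0\}$.

2. In each round, let $T=r^2$, let $m$ be the power of two in $[\log^3r,2\log^3r)$, and let $t_0=T/m$.

   (a) **Start the net.** Run the random walk for $T$ steps. Let $z$ be its endpoint and $Z$ the set of states on it.

   (b) **Search.** For $k=0,\ldots,2r$, let $B_k=\{x:\operatorname{dist}(z,x)<k\}$. For every state $s$ at distance $k$ from $z$ and every action $a$:

   - Go from $z$ to $s$ and execute $a$.
   - Run the random walk $X_0=f(s,a),X_1,\ldots$ until it is *caught*. This happens at the first time $t$ such that $X_t\in B_k$, or such that $t\ge t_0$ and $X_t\in Z$. If the walk is not caught by time $3\lambda^2T$, the round fails.
   - If $t>2t_0$, add $X[0,t]$ to $Z$.
   - Return to $z$ along a shortest path of recorded transitions.
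   - If the round has exceeded its *budget* of $m^6r^{d+1}$ steps, it fails.

   (c) **Go home.** If $\operatorname{dist}(z,s_0)\le r$, go to $s_0$ and stop. Otherwise the round fails.

3. After a failure, set $r\leftarrow\Lambda r$ and begin a new round at the current state.

**Figure 1:** Algorithm NetExplore

---

### 3.1. Finding the Way Back

When level $k$ begins, all actions have been tried in all states of $B_k$. The learner therefore knows $B_k$, the states at distance $k$, and shortest paths to them. By reversibility, it also knows a shortest path to $z$ from every state of $B_k$.

We call $Z$ the *net*. Its first walk ends at $z$, and each later walk ends in the older net or in some $B_k$. Hence a recorded path of length at most $|Z|+2r$ leads to $z$ from every state of the net. Walks are only ever repeated forwards.

The net becomes active only after $t_0$ steps, and only long walks are added to it. These two rules keep the total cost of returning small. A round takes at most $Cm^6r^{d+1}$ steps, since $|Z|$ is bounded by the number of steps taken plus one.

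### 3.2. The Variant with RESET

For Theorem 8 we take $z=s_0$ and $\lambda=8$, and run Step 2(b) for $k=0,\ldots,L$ without a budget. At levels $k<r_0$ the learner resets after each trial of an action. For each power of two $r\ge r_0$, the levels $r\le k<2r$ form a *stage*. A stage uses the parameters of radius $r$ and begins with $Z=\emptyset$. If a walk is not caught in time, the learner discards it, resets, and continues the search.

## 4. Analysis of Algorithm NetExplore and Proofs of Theorems 6 and 8

A round contains order $r^d$ walks, and losing a single one makes it fail. The central observation is that a walk which avoids the net for a long time is likely to improve the net substantially. For $d<4$, this leaves only a bounded number of walks that are in real danger.

Where only a sketch is given, the complete proof is in Appendix B. We take $r_0$ large enough that $m\ge8$ and $T\ge2m^2$, so that all block lengths below are integers.

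### 4.1. Random Walk Estimates

Let $g_t(x,y)=\sum_{k=0}^tp_k(x,y)$. Let $\psi(t)=t^{d/2}$ if $d<4$, and $\psi(t)=t^2/\log(2t)$ if $d\ge4$.

**Lemma 9** *For all $r\ge1$, $u>0$, $1\le t\le t'$ and $x\in\mathcal S$:*

*(a) $cr^d\le|\mathcal S_r|\le Cr^d$.*

*(b) $\Pr_x\big(\max_{i\le t}\operatorname{dist}(x,X_i)\ge u\big)\le C(1+|x|/u)^d\,e^{-cu^2/t}$.*

*(c) $\mathrm E_x\sum_{i,j=0}^tg_{t'}(X_i,X_j)\le Ct\,t'^2/\psi(t')$.*

These estimates are standard. The number four enters through part (c).

### 4.2. Long Walks Are Rare

We measure the room that a finite set $U$ offers to walks of length $t$ by

$$\Psi_t(U)=\sum_y\Pr\nolimits_y\big(X[0,t]\subseteq U\big).$$

This quantity is increasing in $U$ and lies between $0$ and $|U|$.

**Lemma 10** *There is a constant $c_0>0$ such that for every finite $U$, every $x$ and every $t\ge1$,*

$$\Pr\nolimits_x\Big(X[0,2t]\subseteq U\ \text{ and }\ \Psi_t(U)-\Psi_t\big(U\setminus X[0,t]\big)<c_0\psi(t)\Big)\le\frac12 .$$

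**Proof** Let $h(w)=\Pr_w(X[0,t]\subseteq U)$, and let $I=\{0\le i\le t:h(X_i)\ge1/8\}$. By the Markov property, $\Pr_x(i\notin I,\ X[0,2t]\subseteq U)\le1/8$ for each $i\le t$. By Markov's inequality, the probability that $X[0,2t]\subseteq U$ and $|I|<(t+1)/2$ is at most $1/4$. By Lemma 9(c), except with probability $1/4$,

$$\mathcal E:=\sum_{i,j=0}^tg_t(X_i,X_j)\le Ct^3/\psi(t).$$

Fix a path $X$ with this property and with $|I|\ge(t+1)/2$. It suffices to show that removing $X[0,t]$ lowers $\Psi_t$ by at least $c_0\psi(t)$.

Consider paths $Y_0,\ldots,Y_t$ under the measure $\mu=\sum_y\Pr_y$, and let

$$N=\mathbf 1\{Y[0,t]\subseteq U\}\sum_{k=0}^t\sum_{i\in I}\mathbf 1\{Y_k=X_i\}.$$

Since $p$ is symmetric,

$$\mu\big(Y_k=w,\ Y[0,t]\subseteq U\big)=\Pr\nolimits_w\big(X[0,k]\subseteq U\big)\Pr\nolimits_w\big(X[0,t-k]\subseteq U\big)\ge h(w)^2 .$$

Thus $\int N\,d\mu\ge(t+1)^2/128$. Also,

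$$\int N^2d\mu\le\sum_{k,l=0}^t\sum_{i,j=0}^tp_{|k-l|}(X_i,X_j)\le2(t+1)\mathcal E .$$

The Cauchy–Schwarz inequality gives $\mu(N>0)\ge c_0\psi(t)$. Paths with $N>0$ count towards $\Psi_t(U)$ but not towards $\Psi_t(U\setminus X[0,t])$. ■

Now consider a sequence of random walks $X^1,X^2,\ldots$ of bounded total number. The starting state of $X^j$ and a set $U_j$ are determined before $X^j$ begins, with $U_1\supseteq U_2\supseteq\cdots$ and $|U_1|\le V$. Each walk has a stopping time $\zeta_j$. Let

$$n(t)=\mathrm E\,\#\{j:\zeta_j>t\}.$$

**Lemma 11** *Let $t'=t+2\nu b$ for integers $\nu,b\ge1$. Suppose that whenever $\zeta_j>t'$,*

- *$X^j[t,t']\subseteq U_j$, and*
- *given the history up to time $t'$ of walk $j$, the set $U_{j+1}$ is disjoint from $X^j[t,t']$ with probability at least $\gamma$.*

*Then*

$$n(t')\le2^{-\nu}n(t)+\frac{V}{\gamma c_0\psi(b)} .$$

*The walks need to be random walks only up to time $t'$.*

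**Proof** Split $[t,t']$ into $\nu$ blocks of length $2b$. Call walk $j$ *wasted* if $\zeta_j>t$ and the event of Lemma 10, with parameters $U_j$ and $b$, occurs in every block. By the Markov property, the expected number of wasted walks is at most $2^{-\nu}n(t)$.

Any other walk with $\zeta_j>t'$ has a block whose removal lowers $\Psi_b(U_j)$ by at least $c_0\psi(b)$. For such a walk, $\Psi_b(U_j)-\Psi_b(U_{j+1})$ has conditional expectation at least $\gamma c_0\psi(b)$. These differences are nonnegative and sum to at most $V$. ■

### 4.3. The Walks of One Round

In Sections 4.3 to 4.5 we assume $d<4$. Condition on Step 2(a), and let $R=\max\{|z|,r\}$. For $\ell\ge8$, let $\zeta_j$ be the first time at which walk $j$ of Step 2(b) is caught or lies outside $\mathcal S_{\ell R}$.

**Lemma 12** *For every $\ell\ge8$:*

*(a) $n(t)\le C(\ell R/r)^d(T/t)^4$ for every power of two $t\in[2t_0,T]$.*

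*(b) The probability that some walk leaves $\mathcal S_{\ell R}$ during its first $T$ steps is at most $Ce^{-c\ell^2}$.*

*The constants do not depend on $\lambda$ or $\Lambda$. Both bounds hold with or without the budget, and whatever law the walks follow after time $T$.*

**Proof Sketch** Apply Lemma 11 at each doubling of $t$, with $U_j$ the part of $\mathcal S_{\ell R}$ outside $Z\cup B_k$. For (b), the polynomial bound in (a) is outweighed by the Gaussian tail in Lemma 9(b). ■

### 4.4. The Outcome of a Round

**Lemma 13** *There are constants $\lambda$, $r_0$ and $c_*\in(0,1/2]$ such that a round of radius $r\ge r_0$ that starts in $\mathcal S_r$ succeeds with probability at least $c_*$.*

**Proof Sketch** With constant probability, the first walk ends in $\mathcal S_r$ and is easy to hit from anywhere in $\mathcal S_{\lambda r}$. By Lemma 12, typically only $O(1)$ walks are uncaught at time $T$. Each of them is then caught with constant probability. ■

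**Lemma 14** *If a round of radius $r$ starts at $x$ and ends at $x'$, then $\mathrm E|x'|\le C_*(|x|+r)$, where $C_*$ does not depend on $\Lambda$.*

**Proof Sketch** A round ends at $s_0$, at $z$, or at the end of an uncaught walk. Lemmas 9(b) and 12 control these positions. ■

### 4.5. Proof of Theorem 6

**Proof** If the algorithm stops, it has tried all actions within distance $2r$ of a state $z$ with $|z|\le r$. Since $r\ge L$, it has explored $\mathcal S_L$.

Choose $\Lambda\ge4C_*/c_*$. Let round $j$ have radius $r_j$ and start at $x_j$, and put $y_j=|x_j|/r_j$. By Lemma 13, the round fails with conditional probability at most $1-c_*+y_j$. (For $y_j>1$ this bound is trivial.) By Lemma 14, the conditional expectation of $y_{j+1}$ is at most $c_*(1+y_j)/4$. Hence

$$\mathrm E\big[(1+2y_{j+1})\mathbf 1\{\text{round }j\text{ fails}\}\,\big|\,\text{earlier rounds}\big]\le1-\frac{c_*}2+\Big(1+\frac{c_*}2\Big)y_j\le\Big(1-\frac{c_*}2\Big)(1+2y_j).$$

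Since $y_1=0$, the first $J$ rounds all fail with probability at most $(1-c_*/2)^J$. So the algorithm stops almost surely, and with probability at least $1-\delta$ its last radius is at most $CL\delta^{-C}$. A round costs at most $Cr^{d+1}\log^{18}r$ steps. Summing over the rounds and using $L^d\le C|\mathcal S_L|$ gives the bound. ■

### 4.6. Proof of Theorem 8

**Proof** Consider the stage of radius $r$. It has at most $Cr^d$ walks, all starting in $\mathcal S_{2r}$. Let $U_j=\mathcal S_{4r}\setminus(Z\cup B_k)$ at the start of walk $j$. Let $\zeta_j$ be the first time at which this walk is caught or lies outside $\mathcal S_{4r}$. By Lemma 9(b), the expected number of walks that leave $\mathcal S_{4r}$ within $2t_0$ steps is at most $Cr^de^{-cm}\le C$.

By (L) and Lemma 9(a), a random walk from any state of $\mathcal S_{4r}$ lies in $\mathcal S_{r-1}\subseteq B_k$ after $16T$ steps with probability at least a constant $\gamma$. So a walk with $\zeta_j>2t_0$ is caught in time, and added to $Z$, with conditional probability at least $\gamma$. Lemma 11 with $t=t_0$, $\nu=m$ and $b=T/(2m^2)$ gives

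$$n(2t_0)\le C2^{-m}r^d+Cr^d/\psi(b)\le Cr^{d-4}\log^{13}r .$$

Every reset is caused by a walk that is uncaught at time $2t_0$. Summing over the stages bounds the expected number of resets. Finally, $|Z|\le Cr^{d+2}$ throughout the stage, so the stage takes at most $Cr^{2d+2}$ steps. ■

### 4.7. Discussion

The closest result on autonomous exploration is due to Tarbouriech et al. (2022), who give a finite MDP in which removing RESET makes exploration exponentially more expensive. Infinite undirected graphs can be explored efficiently if the agent is told how to undo each step (Bouchard et al., 2021). Deng and Papadimitriou (1999) explore directed graphs without this information, but their bounds depend on the size of the whole graph, which must be finite.

Our analysis borrows several ideas from probability. That four is the critical dimension for intersections of random walks is classical, as is the second-moment method used in Lemmas 10 and 13 (Erdős and Taylor, 1960; Lawler, 1991). Running walks until they hit earlier walks resembles the algorithm of Wilson (1996) for uniform spanning trees. On $\mathbb Z^d$, the limit of these trees is connected exactly when $d\le4$ (Pemantle, 1991). Lemma 12 plays the role of the finiteness argument of Schramm (2000), except that a learner cannot choose well-spread starting points. The branching argument in Lemma 16 adapts one of Angel and Holroyd (2011) for rotor walks. The loop-contracting random walk of Ray and Sen (2024) is a related process without a controller.

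Several questions remain open. At $d=4$ we show that polylogarithmically many resets suffice, but not whether any are needed. The MDPs of Theorem 5 are locally tree-like far from $s_0$, so the theorem does not cover the grid $\mathbb Z^d$ itself. We also do not know whether the dependence on $1/\delta$ in Theorem 6 can be made logarithmic.

## Appendix A. Proofs for Section 2

In each proof we draw an MDP at random and bound the learner's average probability of success. We may therefore fix the learner's random bits.

### A.1. Proof of Proposition 3

**Proof** The states are the pairs $(n,i)$ with $n\ge1$ and $0\le i<k_n=\lceil2\log_2(n+2)\rceil$, and $s_0=(1,0)$. In state $(n,i)$, one action, chosen independently and uniformly, leads to $(n,i+1)$, or to $s_0$ if $i=k_n-1$. The other action leads to $(n+1,0)$. The first property is immediate.

Until its first return, the learner sees only new states. It therefore returns with probability at most $\sum_n2^{-k_n}\le\sum_{n\ge1}(n+2)^{-2}<1/2$. ■

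### A.2. Proof of Proposition 4

**Proof** For each $x\in\mathbb Z^3$, let $v_x$ be a signed coordinate vector with $\langle x,v_x\rangle=-\|x\|_\infty$. Let $\beta_x=\epsilon(1+\|x\|)^{-3/4}$ for a small constant $\epsilon$, and draw independent uniform signs $\omega_x$. Action $a\in\{-1,1\}$ moves to $x\pm v_x$ with probability $(1\pm a\omega_x\beta_x)/6$, and to each other neighbor with probability $1/6$.

A uniformly random action gives the simple random walk. Under the policy $a=\omega_x$, the expected change of $\|x\|^2$ is $1-\frac23\beta_x\|x\|_\infty$. This is at most $-1$ outside a finite set, so Foster's criterion gives the bound on the hitting time.

Each visit to $x$ changes the posterior log-odds of $\omega_x$ by at most $3\beta_x$. So after $N$ earlier visits, the learner's next-step probabilities at $x$, averaged over the posterior, differ from $1/6$ by $O(N\beta_x^2)$. Let $N_x$ be the total number of visits of the simple random walk to $x$. The walk hits $x$ with probability $O(1/(1+\|x\|))$, and its number of returns is geometric. Hence $\mathrm EN_x^3=O(1/(1+\|x\|))$.

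By the chain rule, the relative entropy of the simple random walk with respect to the learner's averaged trajectory is

$$O\Big(\sum_x\beta_x^4\,\mathrm EN_x^3\Big)=O\Big(\epsilon^4\sum_x(1+\|x\|)^{-4}\Big)=O(\epsilon^4).$$

The simple random walk on $\mathbb Z^3$ returns with probability less than $0.35$. For small $\epsilon$, Pinsker's inequality completes the proof. ■

### A.3. Proof of Theorem 5

Let $A=600$. Choose $w_0=A$ and $w_n\in\{w_{n-1},2w_{n-1}\}$ such that $w_n$ is within constant factors of $(n+1)^{d-1}$. The states form layers $V_0=\{s_0\},V_1,\ldots$ with $|V_n|=(w_{n-1}+w_n)/A$ for $n\ge1$.

Each state has $A$ half-edges. All half-edges of $s_0$ point up. At a state of $V_n$ with $n\ge1$, a fraction $w_n/(w_{n-1}+w_n)\in\{1/2,2/3\}$ point up, and the others point down. Match the $w_n$ upward half-edges of $V_n$ with the $w_n$ downward half-edges of $V_{n+1}$ uniformly at random, and call the resulting bipartite graph $G_n$. At each state, assign the actions to the half-edges by a uniformly random bijection. All these choices are independent.

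Assumption 1 holds, and $|s|=n$ for $s\in V_n$.

**Lemma 15** *Almost surely, this MDP has dimension $d$ with some finite constant.*

**Proof** We first show that $G_n$ is an expander for all large $n$. Consider a set of its vertices with total degree $2k\le w_n$, and put $\alpha=k/w_n\le1/2$. The number of edges inside the set is hypergeometric with mean at most $\alpha k$. The Chernoff bound applies (Hoeffding, 1963), so this number is at least $0.9k$ with probability at most

$$\exp\big(-k[\alpha-0.9+0.9\log(0.9/\alpha)]\big)\le(\alpha/e)^{0.07k}.$$

All degrees in $G_n$ are at least $200$. Hence $k\ge100$, and there are at most $(e/\alpha)^{0.01k}$ such sets. Summing $(\alpha/e)^{0.06k}$ over the possible values of $k$ gives $O(w_n^{-5})$. By the Borel–Cantelli lemma, there is almost surely an $n_0$ such that $G_n$ has conductance at least $0.1$ for all $n\ge n_0$.

Let $\phi\in\ell^2(\mathcal S)$ have mean zero on each layer. By Cheeger's inequality, for $n\ge n_0$,

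$$\sum_{x\in V_n}\phi(x)^2\le C\sum_{xy\in G_n}(\phi(x)-\phi(y))^2 .$$

Each of the finitely many states below layer $n_0$ is joined to $V_{n_0}$ by a path. Therefore $\langle\phi,(I-p_1)\phi\rangle\ge\theta\|\phi\|^2$, for some $\theta>0$ that does not depend on $\phi$.

The operator $p_1$ is positive semidefinite. It preserves the functions that are constant on layers, and hence also their orthogonal complement. It follows that

$$\left|p_t(x,y)-\frac{\bar p_t(|x|,|y|)}{|V_{|y|}|}\right|\le(1-\theta)^t,\tag{1}$$

where $\bar p$ is the kernel of the layer index. This is a lazy birth-and-death chain. Its reversible measure $\mu_n=|V_n|$ is nondecreasing and of order $(n+1)^{d-1}$, and is therefore doubling. On any interval $I$, the Cauchy–Schwarz inequality and the monotonicity of $\mu$ give the Poincaré inequality

$$\min_b\sum_{n\in I}\mu_n(\phi_n-b)^2\le|I|^2\sum_{n,n+1\in I}\mu_n(\phi_{n+1}-\phi_n)^2 .$$

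Delmotte (1999) shows the following for a lazy reversible chain with these two properties whose nonzero transition probabilities are bounded below. The ratio $\bar p_t(n,n')/\mu_{n'}$ is at most $C/\mu([n-\sqrt t,n+\sqrt t])$, and it is of this order when $|n-n'|\le\sqrt t$. With (1), this gives (U), and it gives (L) for all large $t$. For the remaining $t\ge4$, (L) follows from $p_t(x,y)\ge(2A)^{-t}$, which holds because $\operatorname{dist}(x,y)\le2\sqrt t\le t$. ■

We next study an idealized excursion. Let $\mathcal T$ be a rooted tree in which every vertex has $A-1$ children. The root has one further edge, the *exit*, which serves as its parent edge. Fix a layer, at least $L$, for the root, and a direction for the exit. Assign layers to the other vertices so that a vertex in layer $n$ has as many upward and downward edges as a state of $V_n$. Actions are assigned at random as before.

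Call a vertex *outer* if it and all its ancestors have layer at least $L$. Let $h$ be the probability that a uniformly random ray from the root contains only outer vertices.

**Lemma 16** *Suppose that a learner starts at the root, and keeps trying new state-action pairs unless it takes the exit. Then:*

*(a) With probability at least $1/2$, it never takes the exit.*

*(b) The expected number of outer vertices that it visits in layer $n\ge L$ is at most $Cnh$.*

*(c) With probability at least $h/2$, it never takes the exit and visits only outer vertices.*

**Proof** *The shape of the visited tree.* Order the edges at each vertex uniformly at random in advance, and let the $i$-th distinct action tried there use the $i$-th edge. This gives the correct law. Number the children in this order, and name each vertex by its sequence of child numbers. The positions $J_v$ of the parent edges are independent and uniform on $\{1,\ldots,A\}$. They determine the learner's trajectory in terms of these names, and they are independent of the layers.

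Define inductively that $v$ is *open* if its first $J_v-1$ children are open. The learner can take the parent edge of $v$ only if $v$ is open. It can enter a child only if all earlier siblings are open. The probability $q$ of being open is the least nonnegative solution of $q=\frac1A\sum_{j=0}^{A-1}q^j$, so $q\le2/A$. This proves (a).

A newly entered vertex is open with probability $q$, independently of the past. If it is not open, the learner stays in its subtree forever. Hence the expected number of visited vertices at any given depth is at most $2$.

If the learner never exits, it almost surely enters infinitely many vertices that are not open. They lie on one ray $v_0,v_1,\ldots$, and all visited vertices off this ray are open. Let $D_j$ be the largest distance from $v_j$ of a visited vertex whose path from the root leaves the ray at $v_j$.

Let $q_u$ be the probability that a given vertex begins a chain of $u$ open vertices, in which each vertex after the first is a child of the previous one and has only open earlier siblings. Then $q_1=q$. Summing over the child number $i$ and the position $J$ of the parent edge gives

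$$q_u\le\frac{q_{u-1}}A\sum_{i,J\ge1}q^{\max\{i,J-1\}-1}=\frac{2q_{u-1}}{A(1-q)^2}\le\frac3Aq_{u-1}.$$

If $D_j\ge u$, some visited vertex of depth $j+1$ begins such a chain. Therefore

$$\Pr(\text{no exit},\ D_j\ge u)\le2(3/A)^u\qquad(u\ge1).\tag{2}$$

*The layers along a ray.* Let $\xi_0,\xi_1,\ldots$ be the layers along a uniformly random ray. Together with the direction of the last step, they form a Markov chain. Above layer $0$, each step goes up with probability between $1/4$ and $3/4$. Let $\sigma=\inf\{j:\xi_j<L\}$, so that $h=\Pr(\sigma=\infty)$.

The function $\varphi(n)=\sum_{k\ge n}1/w_k$ equals its average over the $A$ neighbors of any vertex in a layer $n\ge1$. Hence

$$\varphi(\xi_j)+\frac{\varphi(\xi_j)-\varphi(\xi_{j-1})}{A-2}$$

is a martingale until layer $0$ is reached. It is nonnegative, because $w_{k+1}\le2w_k$. It is at most $\varphi(n+1)$ after a step from $n$ to $n+1$, and at least $\varphi(n)$ after a step from $n+1$ to $n$. So after any visit to layer $n\ge1$, the chain stays above $n$ forever with probability at least

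$$\frac14\Big(1-\frac{\varphi(n+1)}{\varphi(n)}\Big)=\frac1{4w_n\varphi(n)}\ge\frac cn .$$

Decomposing $\{\sigma=\infty\}$ by the last visit to layer $n\ge L$ gives $\sum_j\Pr(\xi_j=n,\sigma>j)\le Cnh$. The layers are independent of the shape, and on average at most $2$ vertices are visited at each depth. This proves (b).

*Side branches.* Fix $u\ge1$. Let $\pi$ be the probability that the chain reaches layer $L-1+u$ before $\sigma$. Let $\chi$ be the probability of never falling below $L$ from this layer, maximized over the two directions of arrival. The two values differ by a factor of at most $3$, so $h\ge\pi\chi/3$. Each visit to this layer is followed by $u$ downward steps with probability at least $4^{-u}$. Hence

$$\sum_j\Pr(\xi_j=L-1+u,\ \sigma=\infty)\le\pi4^u\chi\le3\cdot4^uh .\tag{3}$$

With probability at least $(1-q)h$, the learner never exits and its ray is outer. In that case it visits a vertex that is not outer only if $D_j\ge\xi_j-L+1$ for some $j$. By independence, (2) and (3), this has probability at most $6h\sum_{u\ge1}(12/A)^u\le h/8$. This proves (c). ■

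**Proof (Theorem 5)** We modify the learner so that it uses at most $K$ resets and never stops trying new state-action pairs. This is possible because it can predict its own moves up to the next untried action, and some untried action is always reachable by recorded transitions. The modification does not reduce its probability of success.

*Attempts.* Expose the action assignments in the layers below $L$, and the matchings between these layers. Expose the other matchings as the learner uses them. A *probe* is a step along a half-edge whose partner is not yet exposed. A *collision* is a probe that ends at a previously visited state in a layer $n\ge L$.

An *attempt* begins with a probe into a layer $n\ge L$, made while no attempt is running. It ends at a collision, on entering layer $L-1$, on going back along its first edge, or at a reset. Between attempts we condition on the layers and action assignments of all visited states.

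Every new state has a uniformly random action assignment. So until an attempt ends, it can be coupled with the process of Lemma 16, with additional randomness deciding the collisions. In the tree we keep presenting new states to the learner regardless of collisions and layers. If it calls for a reset, we continue with any rule that keeps trying new actions. Let $h_i$ be the value of $h$ for attempt $i$.

Call an attempt *lost* if it ends with a reset or never ends. At most $K+1$ attempts are lost. By Lemma 16(c), attempt $i$ is lost or ends in a collision with conditional probability at least $h_i/2$.

Let $H_0=\epsilon L^{d-4}$ for a small constant $\epsilon$. We may assume $H_0\ge1$, since otherwise the theorem holds by the choice of $C$. *Count* attempt $i$ if $\sum_{j<i}h_j<H_0$. Let $H\le2H_0$ be the sum of $h_i$ over the counted attempts, and let $Q$ be the number of collisions in them. Then

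$$\mathrm EH/2\le K+1+\mathrm EQ .\tag{4}$$

*Collisions.* Let $N_n$ be the number of probes into layer $n\ge L$ during counted attempts. By Lemma 16(b), $\mathrm EN_n\le Cn\,\mathrm EH$.

Consider any moment during a counted attempt. Split the remaining probes of this attempt into successive excursions, each starting with a probe and lasting until the learner goes back along that edge. Lemma 16 applies to each excursion. By (a), there are at most two excursions in expectation. By (b), each makes at most $Cn$ probes into layer $n$ in expectation. The later counted attempts add at most $CnH_0$ in expectation. Summing over ordered pairs of probes gives

$$\mathrm EN_n^2\le CnH_0\,\mathrm EN_n\le Cn^2H_0\,\mathrm EH .$$

Before the $i$-th probe into layer $n$, at most $i-1$ states of that layer have been visited. None of them has more unexposed half-edges in the relevant direction than an unvisited state. So this probe is a collision with probability at most $(i-1)/|V_n|$. Since $d>4$,

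$$\mathrm EQ\le\sum_{n\ge L}\frac{\mathrm EN_n^2}{|V_n|}\le CH_0\,\mathrm EH\sum_{n\ge L}n^{3-d}\le C\epsilon\,\mathrm EH .$$

Choose $\epsilon$ so that $C\epsilon\le1/4$. Then (4) gives $\mathrm EH\le4(K+1)$.

*Conclusion.* If $H<H_0$, all attempts are counted. So visiting all of $V_L$ requires $H\ge H_0$ or $N_L\ge|V_L|$. By Markov's inequality, this has probability at most $C(K+1)L^{4-d}$, where $C$ depends only on $d$.

By Lemma 15, we can fix $\kappa$ so that the MDP has dimension $d$ with constant $\kappa$ with probability at least $1/2$. In one of these MDPs, the learner's probability of success is at most twice the average. ■

## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 9

**Proof** Summing (L) over $y\in\mathcal S_r$, with $x=s_0$ and $t=\max\{4,\lceil r^2\rceil\}$, gives the upper bound in (a).

For a symmetric kernel with steps of bounded length, (U) implies

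$$p_t(x,y)\le Ct^{-d/2}\exp\big(-c\operatorname{dist}(x,y)^2/t\big)$$

(Hebisch and Saloff-Coste, 1993, Theorem 2.1). After reducing $c$, this gives $p_t(x,y)\le Cv^{-d}e^{-cv^2/t}$ whenever $\operatorname{dist}(x,y)\ge v$. Suppose $v^2\ge t$. We sum over the shells $2^kv\le\operatorname{dist}(x,y)<2^{k+1}v$, each of which lies in $\mathcal S_{|x|+2^{k+1}v}$, and obtain

$$\Pr\nolimits_x\big(\operatorname{dist}(x,X_t)\ge v\big)\le C(1+|x|/v)^de^{-cv^2/t}.\tag{5}$$

For $v^2<t$, (5) holds by the choice of $C$.

For (b) we may assume $u\ge1$. If the walk first reaches distance at least $u$ at a state $y$, then $|y|\le|x|+u+1$, and $X_t$ is at distance at least $u/2$ from $x$ or from $y$. Now apply (5) and the strong Markov property.

For the lower bound in (a), we may assume that $r$ is large. Take $t=\lfloor\epsilon r^2\rfloor$ for a small constant $\epsilon$. Then (b) and (U) give $1/2\le\Pr_{s_0}(X_t\in\mathcal S_r)\le\kappa t^{-d/2}|\mathcal S_r|$.

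For (c), let $i\le j$. By symmetry and (U),

$$\mathrm E\,p_k(X_i,X_j)=\mathrm E\,p_{k+j-i}(X_i,X_i)\le C(1+k+j-i)^{-d/2}.$$

The claim follows from $\sum_{k,l=0}^{t'}(1+k+l)^{-d/2}\le Ct'^2/\psi(t')$. ■

### B.2. Proof of Lemma 12

**Proof** There are at most $CR^d$ walks, and they all start in $\mathcal S_{4R}$. Let $U_j=\mathcal S_{\ell R}\setminus(Z\cup B_k)$ at the start of walk $j$. If walk $j$ is the last, obtain $U_{j+1}$ by removing its states from $U_j$. The hypotheses of Lemma 11 then hold with $\gamma=1$ and $V=C(\ell R)^d$, whenever $t\ge t_0$ and $2t_0\le t'\le T$. Put $M=(\ell R/r)^d$.

(a) Take $t=t_0$, $\nu=m$ and $b=T/(2m^2)$. This gives

$$n(2t_0)\le C2^{-m}R^d+CMm^d\le CMm^4,$$

which is the claim at $2t_0$. For a power of two $t\in[2t_0,T/2]$, take $\nu=8$ and $b=t/16$. This gives

$$n(2t)\le2^{-8}n(t)+CM(T/t)^2 .$$

So $n(t)\le C_1M(T/t)^4$ implies $n(2t)\le(C_1/16+16C)M(T/2t)^4$. The claim follows by induction if $C_1$ is large.

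(b) Divide $[0,T]$ into windows that end at the powers of two $\theta\in[2t_0,T]$. Give the window ending at $\theta$ the allowance

$$u_\theta=\frac{\ell R}{16}\,(\theta/T)^{1/4}.$$

The allowances sum to less than $\ell R/2$, and all walks start in $\mathcal S_{\ell R/2}$. So a walk that leaves $\mathcal S_{\ell R}$ exceeds its allowance in some window that begins before $\zeta_j$.

Put $\rho=(R/r)^2(T/\theta)^{1/2}\ge1$, so that $u_\theta^2/\theta=\ell^2\rho/256$. By Lemma 9(b), a walk that begins the window in $\mathcal S_{\ell R}$ exceeds the allowance with probability at most $C(T/\theta)e^{-c\ell^2\rho}$. By (a), the expected number of such walks is at most $C\ell^d\rho^{10}e^{-c\ell^2\rho}$ for every window but the first.

For the first window we use the total number of walks, which costs an extra factor $r^d$. There $\rho\ge c\log^{3/2}r$, so the exponential absorbs this factor. After reducing $c$, every window contributes at most $Ce^{-c\ell^2\rho}$. The values of $\rho$ form a geometric sequence, so the sum is at most $Ce^{-c\ell^2}$. ■

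### B.3. Proof of Lemma 13

**Proof** *The first walk.* Let $W_0,\ldots,W_T$ be the walk of Step 2(a). By (L) and Lemma 9(a), $|z|\le r$ with probability at least a constant $c_1$. Fix $\lambda$ so large that $W$ leaves $D=\mathcal S_{\lambda r}$ with probability at most $c_1/4$, and that the bound in Lemma 12(b) is at most $1/8$ for $\ell=\lambda$. From now on, constants may depend on $\lambda$.

Put $T_1=\lambda^2T$. By Lemma 9(c) and Markov's inequality, with probability at least $c_1/2$,

$$|z|\le r,\qquad W[0,T]\subseteq D,\qquad\mathcal E:=\sum_{i,j=0}^Tg_{T_1}(W_i,W_j)\le CT^{3-d/2}.$$

Fix such a walk $W$. For a random walk $X$ from any $x\in D$, let

$$N=\sum_{t=T_1}^{2T_1}\sum_{i=0}^T\mathbf 1\{X_t=W_i\}.$$

By (L), $\mathrm EN\ge cT^{2-d/2}$. By (U) and the Markov property, $\mathrm EN^2\le CT^{1-d/2}\mathcal E\le CT^{4-d}$. Hence $\Pr(N>0)\ge\gamma$ for a constant $\gamma>0$. Since $W[0,T]\subseteq Z$, any walk that is uncaught and in $D$ at time $T$ is caught in time with conditional probability at least $\gamma$.

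*The total length of the walks.* Use the stopping times $\zeta_j$ of Lemma 12 with $R=r$ and $\ell=\lambda$. Fix a level $k\ge1$, and let $\Sigma\subseteq D\setminus B_k$ be the set of states at distance $k$ from $z$. Let $G$ be the Green function of the random walk killed on leaving $D\setminus B_k$. It is symmetric, and $\tau(x)=\sum_yG(x,y)$ is the expected lifetime from $x$.

Each visit to $\Sigma$ is followed by a step into $B_k$ with probability at least $1/(2A)$. Hence $\sum_{s\in\Sigma}G(y,s)\le2A$ for every $y$, and

$$\sum_{s\in\Sigma}\sum_a\tau(f(s,a))\le2A\sum_{s\in\Sigma}\tau(s)\le4A^2|D| .$$

Level $0$ has only $A$ walks. Summing over the levels gives

$$\mathrm E\sum_j\min\{\zeta_j,T\}\le Cr^{d+1}.\tag{6}$$

*All walks are caught.* Ignore the budget for the moment. Let $\mathbb Q$ be the law of Step 2(b) in which every walk that is uncaught and in $D$ at time $T$ continues conditioned on being caught in time. Only steps after time $T$ are altered, so Lemma 12 and (6) hold under $\mathbb Q$. For a large constant $C_2$, the following therefore hold together with $\mathbb Q$-probability at least $1/2$:

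- no walk leaves $D$ during its first $T$ steps,
- at most $C_2$ walks are uncaught at time $T$,
- at most $C_2m^4$ walks are uncaught at time $2t_0$,
- $\sum_j\min\{\zeta_j,T\}\le C_2r^{d+1}$.

In such a history every walk is caught, and at most $C_2$ walks were conditioned. Its true probability is at least $\gamma^{C_2}$ times its $\mathbb Q$-probability. So these histories have true probability at least $\gamma^{C_2}/2$.

*The budget.* In such a history, the walks and all travel along shortest paths from and to $z$ take at most $Cr^{d+1}$ steps. The net has at most $Cm^4T$ states. A return through the net follows a walk of length at least $t_0$, so there are at most $C_2r^{d+1}/t_0$ such returns. The total number of steps is therefore at most $Cm^5r^{d+1}$, which is within the budget if $r_0$ is large.

Since $|z|\le r$, the round succeeds. We can take $c_*=c_1\gamma^{C_2}/4$. ■

### B.4. Proof of Lemma 14

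**Proof** Integrating Lemma 9(b) over $u\ge|x|+r$ gives $\mathrm E|z|\le C(|x|+r)$. It thus suffices to show that $\mathrm E|x'|\le CR$ given Step 2(a), where $R=\max\{|z|,r\}$.

Let $\ell\ge8$, and suppose that $|x'|>2\ell R$. Then the round ended with a walk that was not caught. Either some walk left $\mathcal S_{\ell R}$ during its first $T$ steps, or some walk with $\zeta_j>T$ moved a distance of at least $\ell R$ within the next $3\lambda^2T$ steps. Lemmas 12 and 9(b) give

$$\Pr(|x'|>2\ell R)\le Ce^{-c\ell^2}+C(\ell R/r)^d\exp\big(-c(\ell R/r)^2/\lambda^2\big)\le C'e^{-c'\ell^2},$$

where $C'$ and $c'$ depend on $\lambda$ but not on $\Lambda$. Integrating over $\ell$ completes the proof. ■
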